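# Minimax estimation of conditional average treatment effects on subgroups of every size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a treatment effect conditional on $l$ covariates can be estimated on the worst subgroup of a given size. The propensity score has $r$ known arguments, of which $t<r$ are conditioning covariates. We assume unconfoundedness, overlap, bounded outcomes and a covariate density bounded above and below. The Hölder smoothness is $\alpha$ for the propensity score and the density of its arguments, $\beta\in[0,\alpha]$ for the outcome regressions and the joint density, and $\gamma\ge\alpha+\beta$ for the effect. We find the minimax risk for every subgroup size, up to a logarithmic factor, and one estimator attains it for all sizes at once. Suppose that $t<l$, $\beta<\alpha$ and $r/(\alpha+\beta)>2+l/\gamma$. Then, over an explicit range, the risk grows as a power of the inverse subgroup size, and the minimax exponent in $L_q$ loss has an elbow in $q$. The elbow disappears when all conditioning covariates are arguments of the propensity score. Estimators linear in the outcomes, including inverse probability weighting estimators, cannot improve on the sup-norm exponent in any of these losses. Our estimator uses the smoothness indices and an exhaustive search.

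## 1. Introduction

Let $D\in\{0,1\}$ be a treatment, $Y(0),Y(1)$ the potential outcomes and $X=(Z,U)$ the covariates, with $Z\in[0,1]^l$. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$, and assume
$$(Y(0),Y(1))\perp D\mid X .$$
The target is the conditional average treatment effect (CATE)
$$\tau(z)=E\{Y(1)-Y(0)\mid Z=z\}.$$

Abrevaya, Hsu and Lieli (2015) estimated $\tau$ by inverse probability weighting (IPW). Lee, Okui and Whang (2017) and Fan et al. (2022) gave doubly robust estimators with uniform confidence bands. Zhou and Zhu (2020) compared the IPW estimators built on the true, parametric, semiparametric and nonparametric propensity scores, called IPW-O, IPW-P, IPW-S and IPW-N. They found that the comparison depends on *affiliation*, that is, on the number $t$ of coordinates of $Z$ among the $r$ arguments of the propensity score. Estimating the score lowers the asymptotic variance only if $t=l$. In all these papers the nuisance functions are regular enough for the oracle rate to hold, so only constants are at stake.

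For rougher nuisance functions, minimax rates are known when $Z=X$. Kennedy et al. (2024) obtained the pointwise rate under conditions on the design, and Hou and Li (2026) treated uniform and rough designs. Liu and Neykov (2026) proved that the exponent of Kennedy et al. also holds in $L_2$ and $L_\infty$ loss. As in Hölder regression (Stone, 1982), the loss does not affect the exponent.

A CATE curve is used to make statements about subgroups, often small ones chosen after seeing the data. We therefore study the mean absolute error on the worst subgroup of volume $\varphi$:
$$\|g\|_{[\varphi]}=\sup_{|S|=\varphi}\frac1\varphi\int_S|g(z)|\,dz\quad(0<\varphi\le1),\qquad \|g\|_{[0]}=\|g\|_\infty .$$
This is the worst-subpopulation criterion of robust learning; see Duchi and Namkoong (2021). It is nonincreasing in $\varphi$, and it equals the $L_1$ norm at $\varphi=1$.

We work under the assumptions in the abstract, stated precisely as (C1)–(C4) in the Appendix. In particular $t<r$, $\beta\le\alpha$ and $\alpha+\beta\le\gamma$. Put
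$$Q_O=4+\frac{2l}\gamma,\qquad Q_\infty=\frac r{\alpha+\beta}+2+\frac l\gamma,$$
$$Q=\frac r{\alpha+\beta}+\max\Big\{2+\frac t\gamma,\ \frac{4\beta}{\alpha+\beta}+\frac l\gamma\Big\}.$$
Then $Q\le Q_\infty$, and $n^{-2/Q_O}=n^{-\gamma/(2\gamma+l)}$ is the oracle rate. Our findings are as follows.

First, up to a logarithmic factor, the minimax risk in $\|\cdot\|_{[\varphi]}$ is
$$R_n(\varphi)=\max\Big[n^{-2/Q_O},\ \min\big\{(n^2\varphi)^{-1/Q},\ n^{-2/Q_\infty}\big\}\Big].\tag{1}$$
Protecting small subgroups can thus cost a power of $n$. In a randomized trial it costs only a logarithm.

Second, the minimax exponent in $L_q$ depends on $q$ exactly when $t<l$, $\beta<\alpha$ and $Q_\infty>Q_O$. It is then constant up to an explicit value of $q$ and strictly decreasing afterwards. Such elbows are familiar for classes of spatially inhomogeneous smoothness (Donoho et al., 1996). Here all classes are Hölder classes, and the elbow arises because confounding can be concentrated on a small part of the population. To our knowledge, neither (1) nor this elbow has appeared in the treatment effect literature.

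Third, every estimator linear in the outcomes has worst-case $L_1$ risk at least of order $R_n(0)$. Hence IPW-P, IPW-S and IPW-N are polynomially suboptimal for every finite $q$ whenever the elbow is present.

The rest of the paper is organized as follows. Section 2 gives the estimator and its properties, and Section 3 concludes. The conditions are in the Appendix and the proofs are in the Supplementary material that follows it.

## 2. Estimation procedure and asymptotic properties

### 2.1 Preliminaries

Write $Z=(Z_1,Z_2)$ with $Z_1\in[0,1]^t$. Let $T=(Z_1,U_1)\in[0,1]^r$ collect the arguments of the propensity score $p$, where $U_1$ is a subvector of $U$. Values of $T$ are written $x=(z_1,u_1)$. A function of $z$ is also regarded as a function of $(x,z_2)$.

Let $f$ and $f_T$ be the densities of $(T,Z_2)$ and $T$. For $d=0,1$ put
$$m_d=E\{Y(d)\mid T,Z_2\},\qquad f_d=f_T\,p^d(1-p)^{1-d},\qquad \mu_d=f\,p^d(1-p)^{1-d}m_d .$$
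The functions $f_d$ are $\alpha$-Hölder and lie in $[L^{-2},L]$, where $L$ is the constant of the model. The functions $\mu_d$ are $\beta$-Hölder. Both can be estimated linearly, because for bounded $\psi$
$$E[1\{D=d\}\psi(T)]=\int\psi f_d,\qquad E[1\{D=d\}Y\psi(T,Z_2)]=\iint\psi\mu_d .\tag{2}$$

Constants depend only on $l,r,t,\alpha,\beta,\gamma,L$. We write $\lesssim$ for an inequality up to such a constant, and $\lessapprox$ if a fixed power of $\log n$ is also allowed.

### 2.2 Estimation of the conditional average treatment effect

The estimator splits the IPW formula into pieces at different resolutions. Some pieces are too noisy to estimate separately in each window of $z$-values. For these, we use the outcomes to learn which windows depend on $T$ in similar ways. That information leaves only a short list of candidates for the piece, and a noisy estimate suffices to choose among them.

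Let $K=\lceil5r/\min(\alpha,1)\rceil$ and split the data into $K+4$ equal subsamples. In this subsection and in the proof of the upper bound, $n$ denotes their common size; this changes only constants. Ties are broken by fixed measurable rules. In Steps 1–4, fix $\varphi\in[0,1]$ and put $u=R_n(\varphi)$.

**Step 1: local moments.** Take a power $h$ of $1/2$ with $u^{1/\gamma}/2<h\le u^{1/\gamma}$. Divide $[0,1]^l$ into $J=h^{-l}$ cubes $I$ of side $h$, called windows, with lower corners $z_I$. Let $\mathbf e_I(z)$ list the monomials of degree less than $\gamma$ in $(z-z_I)/h$, multiplied by $1\{z\in I\}$. Define
$$\Gamma_I=JE\{\mathbf e_I(Z)\mathbf e_I(Z)^\top\},$$
$$\theta_I=JE\{\mathbf e_I(Z)\tau(Z)\}=J\iint\mathbf e_I\Big(\frac{\mu_1}{f_1}-\frac{\mu_0}{f_0}\Big)(f_0+f_1)\,dx\,dz_2 .\tag{3}$$
Let $\hat\Gamma_I$ be the empirical version of $\Gamma_I$ on the first subsample. With $\hat\theta_I$ constructed below, set $\hat\tau_\varphi=\mathbf e_I^\top\hat\Gamma_I^{-1}\hat\theta_I$ on $I$, or zero if $\hat\Gamma_I$ is singular. We treat one monomial at a time and write $e_I$ for the corresponding entry of $\mathbf e_I$.

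**Step 2: removing the denominators.** On the first subsample, form histograms $\hat f_d$ on dyadic cubes of volume of order $n^{-1/2}$, clipped to $[L^{-2},L]$. In (3), replace $1/f_d$ by
$$\sum_{a=0}^{K-1}(\hat f_d-f_d)^a/\hat f_d^{\,a+1}.$$
The integrand becomes a sum of boundedly many products
$$e_I\,w\,\mu_d\,f_{d_1}\cdots f_{d_N},\qquad 1\le N\le K,$$
where $w(x)$ is known, bounded and constant on each histogram cube.

**Step 3: splitting into pieces.** Level $i\ge0$ is the partition of $[0,1]^r$ into $B_i=2^{ir}B_0$ equal dyadic cubes, where $n\le B_0<2^rn$. Let $\Pi_i$ and $\Pi_i'$ be the Lebesgue-orthogonal projections onto piecewise polynomials at level $i$, of degree at most $\lceil\alpha\rceil$ and $K\lceil\alpha\rceil$ respectively. Put $\Pi_{-1}=0$ and $\Delta_i=\Pi_i-\Pi_{i-1}$. These operators act on the variable $x$, and the same symbols denote their kernels.

Replace each $f_{d_a}$ by $\sum_{i\le i^*}\Delta_if_{d_a}$, where $i^*$ is the first level with $B_{i^*}^{-\alpha/r}\le1/n$. For a choice of levels $i_1,\dots,i_N$, let $i=i_{a^*}$ be the largest, and put
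$$g=\prod_{a=1}^N\Delta_{i_a}f_{d_a},\qquad \Lambda_j=\Delta_j\ \ (0\le j<i),\qquad\Lambda_i=\mathrm{Id}-\Pi_{i-1}.$$
Since $\sum_{j\le i}\Lambda_j=\mathrm{Id}$, we obtain $O(\log^{K+1}n)$ *pieces* $b=(b_I)_I$ of the form
$$b_I=J\iint e_I\,\Lambda_j(w\mu_d)\,g\,dx\,dz_2 .$$
To each piece attach the numbers
$$\varepsilon=\prod_{a:\,i_a>0}B_{i_a}^{-\alpha/r},\qquad\kappa=\begin{cases}B_j^{-\beta/r},&j>0,\\1,&j=0,\end{cases}\qquad\bar B=B_j\prod_{a\ne a^*}\frac{B_{i_a}}n .$$

**Step 4: estimating a piece.** Divide the range of $z_1$ into $H$ dyadic cubes of side $\max(h,B_i^{-1/r})$, called slabs, with $H=1$ if $t=0$. Each slab carries $J'=J/H$ windows and is treated separately. Let $\Omega$ be the set of $x$ whose $z_1$ lies in the slab, and let $\langle g_1,g_2\rangle=H\int_\Omega g_1g_2$. Since $\Pi_i'g=g$,
$$b_I=\langle A_I,g\rangle,\qquad A_I=J'\,\Pi_i'\int e_I\,\Lambda_j(w\mu_d)\,dz_2 .$$
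Lemma 1 below gives a constant $C_0\ge1$ with $\|A_I\|_\infty\le C_0\kappa$ and $\|g\|_\infty\le C_0\varepsilon$.

By (2) and self-adjointness, $A_I(x)$ and $\Delta_{i_a}f_{d_a}(x)$ are the expectations of
$$J'w(T)1\{D=d\}\,Y\,\Lambda_j\big[e_I(\cdot,Z_2)\Pi_i'(\cdot,x)\big](T)\quad\text{and}\quad1\{D=d_a\}\Delta_{i_a}(T,x).\tag{4}$$
Average the first expression over subsamples 2, 3 and 4 to get $\hat A_I,\hat A_I',\hat A_I''$. Average the second over subsample $4+a$, and multiply over $a$ to get $\hat g$. Put
$$\tilde b_I=\langle\hat A_I,\hat g\rangle,\qquad\hat G_{II'}=\langle\hat A_I',\hat A_{I'}''\rangle .$$
With the constant $C_1\ge1$ of Lemma 2, there are three cases.

* **(a)** If $\kappa\varepsilon\le u$, set $\hat b=0$.
* **(b)** If $\kappa\varepsilon>u$ and $J\bar B\le C_1n^2u^2$, set $\hat b=\tilde b$.
* **(c)** Otherwise put $s=\lceil\varphi J'\rceil$. A *test* is a vector $v\in\mathbb R^{J'}$ with exactly $s$ nonzero entries, each equal to $\pm1/s$.
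  1. Among positive semidefinite matrices with diagonal at most $(C_0\kappa)^2$, let $\tilde G$ minimize $\max_{v,v'}|v^\top(\tilde G-\hat G)v'|$, the maximum being over all tests.
  2. Form the list of candidates
  $$\mathcal N=\Big\{\frac u{(C_0\kappa)^2}\,\tilde Gk:\ k\in\mathbb Z^{J'},\ |k|_1\le(C_0^2\kappa\varepsilon/u)^2\Big\}.$$
  3. For each pair $b',b''\in\mathcal N$, select a test maximizing $v^\top(b'-b'')$. Let $\hat b\in\mathcal N$ minimize the maximum of $|v^\top(\tilde b-\hat b)|$ over the selected tests.

Summing the estimated pieces gives $\hat\theta_I$.

**Step 5: combining subgroup sizes.** Let $\mathcal D$ consist of $0$ and the numbers $1,\frac12,\frac14,\dots$ that are at least $n^{-2}$. Fix a countable sup-norm dense set of continuous functions bounded by 2. From it, choose $\hat\tau$ to minimize
$$\max_{\varphi\in\mathcal D}\ \|\hat\tau-\hat\tau_\varphi\|_{[\varphi]}/R_n(\varphi)$$
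to within 1.

**Remark 1.** Several ingredients are borrowed. Steps 2–3 and cases (a)–(b) are a version of the truncated higher-order expansions of Robins et al. (2008). Gram matrices built from distinct observations are used for subspace estimation by Florescu and Perkins (2016) and Cai et al. (2021). The list $\mathcal N$ is the perceptron cover of Zhang (2002), and the selection rule is that of Yatracos (1985). The lower bounds use random-sign mixtures, as in Robins et al. (2009) and Kennedy et al. (2024). The step specific to our problem is Lemma 4. It shows that a Gram matrix known only through tests on small subgroups still localizes the whole piece.

### 2.3 Asymptotic properties

Let $\mathcal P$ be the set of laws satisfying (C1)–(C3). All results assume (C4), that is, $t<r$, $0\le\beta\le\alpha$ and $\alpha+\beta\le\gamma$.

**Theorem 1.** *Suppose (C4) holds. There are constants $c,C>0$ such that the following statements hold for all large $n$.*

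*(1) Under every law in $\mathcal P$, with probability at least $1-1/n$,*
$$\|\hat\tau-\tau\|_{[\varphi]}\le(\log n)^CR_n(\varphi)\quad\text{for all }\varphi\in[0,1].$$

*(2) For every $\varphi\in[0,1]$ and every estimator $\tilde\tau$,*
$$\sup_{\mathcal P}E\|\tilde\tau-\tau\|_{[\varphi]}\ge cR_n(\varphi).$$
*This holds even if $X$ is known to be uniform on a cube.*

**Corollary 1.** *Suppose (C4) holds. For $1\le q\le\infty$ let*
$$\rho(q)=\min\Big\{\frac2{Q_O},\ \frac2Q,\ \frac2{Q_\infty}\Big(1+\frac{Q_\infty-Q}q\Big)\Big\}.$$
*For large $n$,*
$$c\,n^{-\rho(q)}\le\inf_{\tilde\tau}\sup_{\mathcal P}E\|\tilde\tau-\tau\|_q\le\sup_{\mathcal P}E\|\hat\tau-\tau\|_q\le(\log n)^Cn^{-\rho(q)}.$$
*The function $\rho$ is nonconstant if and only if $t<l$, $\beta<\alpha$ and $Q_\infty>Q_O$. In that case it is constant for $q\le q^*$ and strictly decreasing for $q\ge q^*$, where*
$$q^*=\bar Q\,\frac{Q_\infty-Q}{Q_\infty-\bar Q},\qquad\bar Q=\max(Q,Q_O).$$

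The elbow comes from a power law for the share of the population on which the estimate is wrong.

**Corollary 2.** *Suppose (C4) holds, $Q_\infty>Q_O$, and $n$ is large. Let $n^{-2/\bar Q}\le u\le n^{-2/Q_\infty}$. Under every law in $\mathcal P$, with probability at least $1-1/n$,*
$$\big|\{z:|\hat\tau(z)-\tau(z)|>(\log n)^Cu\}\big|\le\frac1{n^2u^Q}.$$
*For every estimator $\tilde\tau$,*
$$\sup_{\mathcal P}E\big|\{z:|\tilde\tau(z)-\tau(z)|\ge cu\}\big|\ge\frac c{n^2u^Q}.$$

**Remark 2.** The two terms in the maximum defining $Q$ describe two obstacles. In the first, a subgroup shares a pattern of dependence on $T$, but it is too small to reveal the sign of the resulting confounding. Information about that sign cannot be pooled across distant values of $Z_1$, which is how affiliation enters. In the second, the outcomes do not even reveal how the windows within the subgroup are aligned with each other.

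**Remark 3.** Take $l=1$, $r=4$, $\alpha=\gamma=1$ and $\beta=0$. If $Z$ is an argument of the propensity score, then $\rho(q)=2/7$ for all $q$. If it is not, then $\rho(q)=1/3$ for $q\le6$ and $\rho(q)=\frac27(1+1/q)$ for $q\ge6$. In the second case the risk on subgroups of volume $\varphi\ge n^{-2/7}$ is $n^{-1/3}\varphi^{-1/6}$, up to logarithms.

### 2.4 Comparison with existing IPW estimators

Call $\tilde\tau$ a *weighting estimator* if $\tilde\tau(z)=\sum_iW_i(z)Y_i$, where the weights are measurable functions of $z$ and of all the pairs $(X_j,D_j)$. This class contains IPW-P, IPW-S and IPW-N, and also matching and balancing estimators, provided that their tuning does not use the outcomes.

**Theorem 2.** *Suppose (C4) holds. For large $n$, every weighting estimator satisfies*
$$\sup_{\mathcal P}E\|\tilde\tau-\tau\|_1\ge cR_n(0).$$

**Remark 4.** This bound does not involve $t$. It is consistent with Zhou and Zhu (2020), whose results concern a fixed, sufficiently smooth law. In their setting, full affiliation allows weighting to reduce the variance. In the rough regime, incomplete affiliation permits a faster rate, but only to estimators that are nonlinear in the outcomes.

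## 3. Conclusion

Under (C1)–(C4), we have determined the minimax risk for the CATE at every subgroup size and in every $L_q$ norm, up to logarithmic factors. Affiliation affects the rate itself, and also whether the rate depends on the loss.

We have not determined the logarithmic factors, or the minimax risk outside (C4). The smoothness indices and the arguments of the propensity score are taken as known. Case (c) of Step 4 is an exhaustive search, and we do not know whether a polynomial-time estimator can attain (1) throughout.

## Appendix: Technical conditions

For $s>0$, let $\mathcal H^s(L)$ contain the functions on a unit cube whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of the top order Hölder of exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal H^0(L)$ contain all measurable functions bounded by $L$. Fix $L\ge4$, $\alpha>0$, $l\ge1$ and $0\le t\le l$.

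**(C1)** (Ignorability) $(Y(0),Y(1))\perp D\mid X$ and $|Y(d)|\le1$. Moreover $\Pr(D=1\mid X)=p(T)\in[1/L,1-1/L]$.

**(C2)** (Distribution) The density $f$ of $(T,Z_2)$ on the unit cube satisfies $1/L\le f\le L$ and $f\in\mathcal H^\beta(L)$. Also $f_T\in\mathcal H^\alpha(L)$. These densities are unknown, and the other coordinates of $U$ are unrestricted.

**(C3)** (Smoothness) $p\in\mathcal H^\alpha(L)$, $m_0,m_1\in\mathcal H^\beta(L)$ and $\tau\in\mathcal H^\gamma(L)$.

**(C4)** (Indices) $t<r$, $0\le\beta\le\alpha$ and $\alpha+\beta\le\gamma$.

## Supplementary material: Proofs

Throughout, $\nu=r/(\alpha+\beta)$ and $n$ is large.

### S.1 Four lemmas

We use the notation of Section 2.2 and condition on the first subsample. Since $u\ge n^{-2/Q_O}$, $u\ge n^{-2/Q}$ and $Q>\nu$,
$$J\asymp u^{-l/\gamma}\le nu^2,\qquad H\lesssim u^{-t/\gamma},\qquad u^{-\nu}\le n^2.\tag{5}$$

Say that a random function $\xi(x)$ of one observation has *type* $(M,B)$ if:

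* it vanishes outside a cube of volume $O(1/B)$ contained in the level-0 cube of $T$;
* $|\xi|\lesssim MB$;
* $\sup_xE|\xi(x)|\lesssim1$.

**Lemma 1.** *We have $\|g\|_\infty\lesssim\varepsilon$ and $\|A_I\|_\infty\lesssim\kappa$. The second function in (4) has type $(1,B_{i_a})$. If $\xi_I$ is the first function in (4) and $v$ is a test with $s$ nonzero entries, then $\sum_Iv_I\xi_I$ has type $(J'/s,B_j)$.*

*Proof.* The kernels $\Pi_i$ and $\Pi_i'$ are $O(B_i)$ and vanish unless both arguments lie in one level-$i$ cube. Hence all our operators are uniformly bounded on $L_1$ and $L_\infty$, and the second function in (4) has the stated type. The function $w$ is constant on level-0 cubes. Taylor approximation on each cube therefore gives $\|g\|_\infty\lesssim\varepsilon$ and $\|\Lambda_j(w\mu_d)\|_\infty\lesssim\kappa$.

Next,
$$\iint|e_I(x',z_2)\Pi_i'(x',x)|\,dx'dz_2\lesssim h^{l-t}\min(1,hB_i^{1/r})^t=1/J'.\tag{6}$$
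This bounds $A_I$. Together with the $L_1$ bound for $\Lambda_j$, it also gives $E|\xi_I(x)|\lesssim1$.

Finally, $J'\sum_Iv_Ie_I$ is bounded by $J'/s$. To bound $\sum_Iv_I\xi_I$ when $j<i$, use $|\Delta_j(\cdot,\cdot)|\lesssim B_j$ and $\int|\Pi_i'(x',x)|dx'\lesssim1$. When $j=i$, use the $L_\infty$ bound for $\Lambda_i$. In both cases the function vanishes unless $x$ and $T$ share a cube of level $\max(j-1,0)$. ∎

**Lemma 2.** *If $C_1$ is large enough, case (c) occurs only when $u<n^{-2/Q_\infty}$. In that case*
$$\frac{H\bar B\kappa^2\varepsilon^2}{n^2u^4}\lesssim\varphi,\qquad\frac{JB_j\varepsilon^4}{n^2u^4}\lesssim\varphi,\qquad\frac1{J'}\lesssim\varphi.\tag{7}$$

*Proof.* Assume $\kappa\varepsilon>u$, and consider the levels $j$ and $i_a$, $a\ne a^*$. If all are zero, then $\bar B\lesssim n$, and (5) puts the piece in case (b).

Otherwise let $B^{(1)}\ge B^{(2)}\ge\cdots$ be the numbers of cubes at the positive levels among them. Then $\bar B\asymp B^{(1)}\prod_{a\ge2}(B^{(a)}/n)$. Since $B_i\ge B^{(1)}$ and $\beta\le\alpha$,
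$$\kappa\varepsilon\le(B^{(1)})^{-1/\nu}\prod_{a\ge2}(B^{(a)})^{-\alpha/r}.$$
In particular $B^{(1)}\le u^{-\nu}\le n^2$. For $B\le n^2$ we have $B^\beta\le n^{\alpha+\beta}$, which is the same as $B^{-\alpha/r}\le(B/n)^{-1/\nu}$. Therefore
$$\kappa\varepsilon\lesssim\bar B^{-1/\nu},\qquad n\le B_j\le\bar B\lesssim u^{-\nu},\qquad\varepsilon\lesssim\bar B^{-\alpha/r},\tag{8}$$
where the last bound uses $B_i\ge B_j$. If $u\ge n^{-2/Q_\infty}$, then $J\bar B\lesssim u^{2-Q_\infty}\le n^2u^2$, which is again case (b).

So in case (c) we have $u<n^{-2/Q_\infty}$. By (1), this forces $\varphi\ge u^{-Q}/n^2$. It also forces $Q_\infty>Q_O$, so that $\nu>2$. By (5) and (8), the first quantity in (7) is at most a constant times
$$\frac{u^{-t/\gamma}\bar B^{1-2/\nu}}{n^2u^4}\lesssim\frac{u^{-\nu-2-t/\gamma}}{n^2}\le\varphi .$$
That quantity is at least $H/J$, because $\kappa\varepsilon>u$ and $J\bar B>n^2u^2$. This proves the third bound.

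The second quantity is $\lesssim J\bar B^{1-4\alpha/r}/(n^2u^4)$. If $4\alpha\le r$, then (8) bounds this by a constant times
$$u^{-\nu-l/\gamma-4\beta/(\alpha+\beta)}/n^2\le\varphi .$$
If $4\alpha>r$, use $\bar B>n^2u^2/J\gtrsim n$ instead. The bound becomes
$$\frac{(n^2u^2/J)^{-4\alpha/r}}{u^2}\lesssim\frac1{nu^2}\lesssim\frac{u^{-\nu-2}}{n^2}\le\varphi,$$
since $n\lesssim u^{-\nu}$ by (8). ∎

Let $\mathcal E$ be the event that no level-0 cube contains more than $\log n$ points from any one of the subsamples $2,\dots,K+4$. The expected counts are at most $L$, so the binomial Chernoff bound gives $\Pr(\mathcal E^c)\le n^{-2}$.

**Lemma 3.** *Let $\hat g_1,\dots,\hat g_m$, with $m\le K+1$, be averages over distinct subsamples other than the first. Suppose their summands have types $(M_a,B_{(a)})$, where $M_a\ge1$ and $n\le B_{(1)}\le\dots\le B_{(m)}$. Put $g_a=E\hat g_a$ and*
$$\Theta=\frac Hn\prod_{a\le m}M_a\prod_{a<m}\frac{B_{(a)}\log n}n .$$
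*For $y\ge1$, the probability that $\mathcal E$ holds and*
$$\Big|H\int_\Omega\Big(\prod_a\hat g_a-\prod_ag_a\Big)\Big|>C\big(\sqrt{\Theta y}+\Theta y\big)$$
*is at most $Ce^{-y}$.*

*Proof.* Let $\bar g_a$ be the average of the absolute values of the summands of $\hat g_a$. If subsample $a$ satisfies the count bound in $\mathcal E$, then $\bar g_a\lesssim M_aB_{(a)}(\log n)/n$. Put $V_0=1$ and $V_a=H\int_\Omega\bar g_1\cdots\bar g_a$.

Condition on the subsamples used before $\hat g_a$, and suppose they satisfy the count bound. Each summand $\xi$ of $\hat g_a$ has $\int|\xi|\lesssim M_a$. Hence $V_a$ is a sum of independent nonnegative variables, each $O(\Theta)$, with total mean $O(V_{a-1})$. Since $|g_{a'}|\lesssim1$ for all $a'$, the quantity
$$F_a=H\int_\Omega\hat g_1\cdots\hat g_{a-1}(\hat g_a-g_a)g_{a+1}\cdots g_m$$
is a sum of independent centered variables, each $O(\Theta)$, with total variance $O(\Theta V_{a-1})$. By Bernstein's inequality, outside an event of probability $3e^{-y}$,
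$$V_a\lesssim V_{a-1}+\Theta y,\qquad|F_a|\lesssim\sqrt{\Theta V_{a-1}y}+\Theta y .$$
By induction, $V_a\lesssim1+\Theta y$. The quantity in the lemma is $|\sum_aF_a|$. ∎

For a vector $b\in\mathbb R^{J'}$, let $|b|_{(s)}$ be the average of its $s$ largest absolute entries. This is a norm, and it equals the maximum of $v^\top b$ over all tests.

**Lemma 4.** *In case (c), let $G_{II'}=\langle A_I,A_{I'}\rangle$. Let $\eta$ be the maximum of $|v^\top(\hat G-G)v'|$ over all pairs of tests, and let $\zeta$ be the maximum of $|v^\top(\tilde b-b)|$ over the selected tests. Then*
$$|\hat b-b|_{(s)}\le3\big(u+C_0\varepsilon\sqrt{2\eta}\big)+2\zeta .$$

*Proof.* The matrix $G$ is feasible in the definition of $\tilde G$. So $|v^\top(G-\tilde G)v'|\le2\eta$ for all tests. By bilinearity, this extends to their convex hull $\mathcal V$. For $v\in\mathcal V$, Cauchy–Schwarz gives
$$v^\top b=\Big\langle\sum_Iv_IA_I,\,g\Big\rangle\le C_0\varepsilon\sqrt{v^\top Gv}\le C_0\varepsilon|\tilde G^{1/2}v|_2+C_0\varepsilon\sqrt{2\eta}.$$
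The minimax theorem for bilinear functions on compact convex sets now yields
$$\min_{|\xi|_2\le C_0\varepsilon}|b-\tilde G^{1/2}\xi|_{(s)}=\max_{v\in\mathcal V}\big\{v^\top b-C_0\varepsilon|\tilde G^{1/2}v|_2\big\}\le C_0\varepsilon\sqrt{2\eta}.$$

Fix a minimizer $\xi$. Let $\tilde A_I$ be the columns of $\tilde G^{1/2}$, so that $|\tilde A_I|_2\le C_0\kappa$. Start from $\xi'=0$. As long as some $I$ has $|\tilde A_I^\top(\xi-\xi')|>u$, add $\pm u\tilde A_I/(C_0\kappa)^2$ to $\xi'$, with the sign of that inner product. Each step lowers $|\xi-\xi'|_2^2$ by at least $u^2/(C_0\kappa)^2$. The process therefore stops within $(C_0^2\kappa\varepsilon/u)^2$ steps. At the end, $b^\circ=\tilde G^{1/2}\xi'$ lies in $\mathcal N$ and is entrywise within $u$ of $\tilde G^{1/2}\xi$. Hence
$$|b^\circ-b|_{(s)}\le u+C_0\varepsilon\sqrt{2\eta}.$$

Let $v$ be the test selected for the pair $(\hat b,b^\circ)$. By the definition of $\hat b$,
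$$|\hat b-b^\circ|_{(s)}\le|v^\top(\hat b-\tilde b)|+|v^\top(\tilde b-b^\circ)|\le2\big(\zeta+|b^\circ-b|_{(s)}\big).$$
The triangle inequality completes the proof. ∎

### S.2 Proof of Theorem 1(1)

Regard a vector indexed by windows as a step function of $z$. We first show that every piece satisfies
$$\|\hat b-b\|_{[\varphi]}\lessapprox u.\tag{9}$$
In each use of Lemma 3, we take $y$ to be a large multiple of the stated order. After the indicated union bound, the failure probability on $\mathcal E$ is then at most $n^{-4}$.

*Case (a).* Here $|b_I|\lesssim\kappa\varepsilon\le u$.

*Case (b).* For a fixed test with $s$ nonzero entries, Lemmas 1 and 3 apply to $v^\top(\tilde b-b)$. The largest level is $i_{a^*}$, so
$$\Theta\lessapprox\frac{J\bar B}{sn^2}.\tag{10}$$
Take $s=1$, $y\asymp\log n$ and a union bound over windows. This gives $\max_I|\tilde b_I-b_I|\lessapprox u$.

*Case (c).* Fix a slab. For $v^\top(\hat G-G)v'$, Lemma 3 applies with $\Theta=H(J'/s)^2B_j(\log n)/n^2$. There are at most $(2J')^{2s}$ pairs of tests, so take $y\asymp s\log n$. Since $s\ge\varphi J'$, the second bound in (7) gives
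$$\Theta y\lessapprox\frac{JB_j}{n^2\varphi}\lesssim(u/\varepsilon)^4.$$
As $u<\kappa\varepsilon\le\varepsilon$, it follows that $\eta\lessapprox(u/\varepsilon)^2$.

The selected tests depend only on subsamples 1, 3 and 4. Given the first subsample, they are independent of $\tilde b$. There are at most $|\mathcal N|^2$ of them, and $\log|\mathcal N|\lesssim(\kappa\varepsilon/u)^2\log n$. Take $y$ of this order in (10). The first bound in (7) gives
$$\Theta y\lessapprox\frac{H\bar B}{n^2\varphi}\cdot\frac{\kappa^2\varepsilon^2}{u^2}\lesssim u^2,$$
so $\zeta\lessapprox u$. By Lemma 4, $|\hat b-b|_{(s)}\le u'$ on every slab, for some $u'\lessapprox u$.

On each slab, at most $s$ entries of $|\hat b-b|$ exceed $u'$, and their sum is at most $su'$. The third bound in (7) gives $s/J'\lesssim\varphi$. Hence $\int(|\hat b-b|-u')_+\,dz\lesssim\varphi u'$, which proves (9).

*Assembling the pieces.* By Bernstein's inequality, with probability $1-O(n^{-2})$,
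$$\|\hat f_d-f_d\|_\infty\lesssim n^{-\min(\alpha,1)/(2r)}+n^{-1/4}\sqrt{\log n}\lesssim n^{-1/K},$$
and, for all $\varphi\in\mathcal D$,
$$\max_I\|\hat\Gamma_I-\Gamma_I\|\lesssim\sqrt{J\log n/n}\lessapprox u .$$
The remainder in Step 2 is $(\hat f_d-f_d)^K/(\hat f_d^Kf_d)=O(1/n)$. The truncation in Step 3 also costs $O(1/n)$. Summing (9) over the pieces gives $\|\hat\theta-\theta\|_{[\varphi]}\lessapprox u$ for each monomial.

By (C2), the eigenvalues of $\Gamma_I$ are bounded above and below. The function $\mathbf e_I^\top\Gamma_I^{-1}\theta_I$ is the image of $\tau$ under a linear map that reproduces polynomials of degree less than $\gamma$ and is bounded in sup norm. It is therefore within $O(h^\gamma)=O(u)$ of $\tau$ on $I$. It follows that
$$\|\hat\tau_\varphi-\tau\|_{[\varphi]}\lessapprox R_n(\varphi).$$
There are $O(n)$ slabs per piece, and the numbers of pieces and of elements of $\mathcal D$ are polylogarithmic. So this bound holds for all $\varphi\in\mathcal D$ with probability $1-O(n^{-2})$.

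On that event, the criterion in Step 5 is $\lessapprox1$ at $\tau$, and hence at $\hat\tau$. The triangle inequality proves the claim for $\varphi\in\mathcal D$. For the other values of $\varphi$, use monotonicity of the norm, $R_n(\varphi/2)\le2R_n(\varphi)$, and $R_n(\varphi)=R_n(0)$ for $\varphi\le2n^{-2}$. ∎

### S.3 Proof of Theorem 1(2)

**Proposition 1.** *Suppose (C4) holds and $Q_\infty>Q_O$. Let $n^{-2/Q}\le u\le n^{-2/Q_\infty}$ and $\varphi_u=u^{-Q}/n^2$. There is a set $S$ with $\varphi_u\le|S|\le2\varphi_u$ such that every estimator satisfies*
$$\sup_{\mathcal P}E\big|\{z\in S:|\tilde\tau(z)-\tau(z)|\ge cu\}\big|\ge c|S| .$$

*Proof.* Let $X$ be uniform, $Y(0)=0$ and $Y(1)\in\{-1,1\}$. Choose $h$ as in Step 1. Choose a power $\delta$ of $1/2$ with $1/16<\delta u^{-1/(\alpha+\beta)}\le1/8$. Since $\alpha+\beta\le\gamma$, we have $\delta\le h/4$. Since $Q_\infty>Q_O$ implies $2\nu>Q_\infty$, we have $n\delta^r\le1$. In this proof put
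$$\varepsilon=c_0\delta^\alpha,\qquad\kappa=c_0\delta^\beta,$$
where $c_0>0$ is a small constant.

*The confounding pattern.* Since $t<r$, the coordinate $x_{t+1}$ exists and belongs to $u_1$. Divide its range into $2^t$ equal strips, indexed by $\sigma\in\{0,1\}^t$. Tile strip $\sigma$ with cubes of side $\delta$, shifted by $\sigma\delta/2$ in the $z_1$ coordinates. Call their intersections with $[0,1]^r$ cells.

Let $\psi(x)=\chi_0(x_{t+1})\prod_{a\ne t+1}\chi(x_a)$, where $\chi$ and $\chi_0$ are smooth, bounded by 1 and supported in $(0,1)$. Require that $\chi=1$ on $[1/4,3/4]$, and that $\chi_0$ is nonzero and odd about $1/2$. Put a rescaled copy of $\psi$ on each cube, multiplied by a sign $\lambda$ attached to that cube. Let $g$ be the sum of these functions, and set
$$\varsigma(z_1)=\int\frac{g^2}{1-\varepsilon^2g^2}\,du_1 .$$
The function $\varsigma$ does not depend on the signs. It is bounded above and away from zero, because for every $z_1$ some strip has all its $z_1$-factors equal to 1. Its derivatives of order $a$ are $O(\delta^{-a})$. Oddness in $x_{t+1}$ gives
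$$\int\frac g{1+\varepsilon g}\,du_1=-\varepsilon\,\varsigma(z_1).\tag{11}$$

*The subgroup.* We have $h^{l-t}\le\varphi_u\le1$. Indeed, $Q\ge\nu+2+t/\gamma$ and $u^{-Q_\infty}\ge n^2$ give $\varphi_u\ge u^{(l-t)/\gamma}$. Fix $\lceil\varphi_uh^{-(l-t)}\rceil$ of the dyadic cubes of side $h$ in the range of $z_2$. Call a window *active* if its $z_2$-projection is one of them; when $t=l$, all windows are active. Let $S$ be the union of the active windows.

Divide the active windows into groups as follows.

* **Case A**, $Q=\nu+2+t/\gamma$. A group consists of all active windows with the same $z_1$-projection.
* **Case B**, otherwise. Each active window is its own group.

Give each group a sign $\omega$. On each active window put a smooth bump, rescaled from a fixed function with values in $[0,1]$. The bump is supported in the concentric cube of side $h/2$ and equals 1 on the concentric cube of side $h/4$, called the core. Let $W(z)$ be the sum of the bumps multiplied by the signs of their groups. Define
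$$p=\frac{1+\varepsilon g}2,\qquad E\{Y(1)\mid X\}=m_1=-\frac{\kappa\,g\,W}{\varsigma\,(1+\varepsilon g)} .$$
By (11), $\tau=\kappa\varepsilon W$, which does not depend on the signs $\lambda$.

The derivatives of order $a$ of $p-1/2$, $m_1$ and $\tau$ are $O(c_0\delta^{\alpha-a})$, $O(c_0\delta^{\beta-a})$ and $O(c_0^2h^{\gamma-a})$ respectively. So all these laws belong to $\mathcal P$ when $c_0$ is small.

Take as reference the law under which $D$ is a fair coin and $Y$ is $D$ times a fair sign. The conditional density of $(D,Y)$ given $X$ is then
$$1+\varepsilon(2D-1)g(T)-\kappa DY\,g(T)W(Z)/\varsigma(Z_1).\tag{12}$$

*The distance between mixtures.* Make the signs $\lambda$ independent and uniform. Compare the mixtures for two vectors $\omega$ that differ only on one group, whose windows have union $F$. Given all covariates, the observations in different cells are independent.

For a cell containing $N$ observations, the two mixture densities are
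$$M_\pm=E_\lambda\prod_i\{1+\lambda(a_i\pm a_i')\}.$$
Here $a_i'$ comes from the last term of (12) when $Z_i\in F$, and $a_i$ contains the rest. For small $c_0$ we have $|a_i|+|a_i'|\le1/2$, so $M_\pm\ge2^{-N}$. Let $S^\circ=\{W\ne0\}$. Then
$$|a_i'|\lesssim\kappa1\{Z_i\in S^\circ\cap F\},\qquad|a_i|\lesssim\varepsilon+\kappa1\{Z_i\in S^\circ\setminus F\}.$$

Averaging over $\lambda$ leaves only monomials of even total degree. Those that survive in $M_+-M_-$ have odd degree in the $a_i'$, and therefore odd degree in the $a_i$. Hence
$$|M_+-M_-|\le2(3/2)^N\sum_{i\ne j}|a_i'||a_j| .$$
The squared Hellinger distance for the cell is thus at most
$$C^N\sum_{i\ne j}\kappa^21\{Z_i\in S^\circ\cap F\}\big(\varepsilon^2+\kappa^21\{Z_j\in S^\circ\setminus F\}\big).$$

Squared Hellinger distance is subadditive over independent components. Given that two specified observations share a cell, the expectation of $C^N$ is at most $C^2\exp(Cn\delta^r)\lesssim1$. Given $T_j$, the probability that $Z_j\in S$ is $|S|$. Averaging over the covariates, the squared Hellinger distance between the two mixtures satisfies
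$$d_H^2\lesssim n^2\delta^r|F|\,\kappa^2\big(\varepsilon^2+\kappa^2|S|\big).\tag{13}$$

In Case A the term $\kappa^2|S|$ is absent. The reason is that bumps of different groups are at least $h/2$ apart in $z_1$, while a cell has side $\delta\le h/4$. Since $|F|=h^t|S|$,
$$d_H^2\lesssim c_0^4\,n^2u^{\nu+2+t/\gamma}\varphi_u=c_0^4 .$$
In Case B, $|F|=h^l$ and $Q=\nu+l/\gamma+4\beta/(\alpha+\beta)$. So
$$d_H^2\lesssim c_0^4\big(n^2u^{Q_\infty}+n^2u^Q\varphi_u\big)\le2c_0^4 .$$
For small $c_0$, the total variation distance is at most $1/2$ in both cases.

Now make the signs $\omega$ independent and uniform as well. At a core point $z$, we have $\tau(z)=\pm\kappa\varepsilon$ according to the sign of its group. Every test of that sign errs with probability at least $1/4$. Thus $|\tilde\tau(z)-\tau(z)|\ge\kappa\varepsilon$ with probability at least $1/4$ under the prior. The cores have total volume $4^{-l}|S|$, and $\kappa\varepsilon\asymp u$. Integrating over $z$ proves the proposition. ∎

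We also need the oracle lower bound. Take $p=1/2$ and $m_1=\tau=c_0h^\gamma W$, with $h\asymp n^{-1/(2\gamma+l)}$, all windows active and independent signs. These laws lie in $\mathcal P$ because $\beta\le\gamma$. Changing one sign gives $d_H^2\lesssim c_0^2nh^{2\gamma+l}\lesssim c_0^2$. The same testing argument yields
$$\sup_{\mathcal P}E\|\tilde\tau-\tau\|_1\gtrsim n^{-2/Q_O}.\tag{14}$$

If $Q_\infty\le Q_O$, then $R_n(\varphi)=n^{-2/Q_O}$ and (14) proves Theorem 1(2). Otherwise apply Proposition 1 with $u=\min\{(n^2\varphi)^{-1/Q},n^{-2/Q_\infty}\}$. Then $|S|\ge\varphi$, so
$$\sup_{\mathcal P}E\|\tilde\tau-\tau\|_{[\varphi]}\ge\sup_{\mathcal P}\frac1{|S|}E\int_S|\tilde\tau-\tau|\gtrsim u .$$
Together with (14), this proves Theorem 1(2). ∎

### S.4 Proofs of the corollaries

*Corollary 1.* The case $q=\infty$ is Theorem 1 with $\varphi=0$. For finite $q$, the decreasing rearrangement of $|g|$ at $\varphi$ is at most $\|g\|_{[\varphi]}$. Hence $\|g\|_q^q\le\int_0^1\|g\|_{[\varphi]}^q\,d\varphi$.

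Put $u_\infty=n^{-2/Q_\infty}$ and $\varphi_\infty=u_\infty^{Q_\infty-Q}$, and split the integral at $\varphi_\infty$. On $[\varphi_\infty,1]$ the function $\varphi\,(n^2\varphi)^{-q/Q}$ is monotone, and $\int d\varphi/\varphi\le2\log n$. Therefore
$$\Big(\int_0^1R_n(\varphi)^q\,d\varphi\Big)^{1/q}\lessapprox n^{-2/Q_O}+n^{-2/Q}+u_\infty\varphi_\infty^{1/q}\lesssim n^{-\rho(q)} .$$
Theorem 1(1) now gives the upper bound, since its exceptional event contributes at most $4/n$.

If $Q_\infty\le Q_O$, the lower bound is (14). Otherwise Proposition 1 and Hölder's inequality give a lower bound of order $u\varphi_u^{1/q}$. Take $u=n^{-2/Q}$ and $u=u_\infty$, and combine with (14).

Finally, $Q<Q_\infty$ holds exactly when $t<l$ and $\beta<\alpha$. The statements about $\rho$ follow by equating its third term with $2/\bar Q$. ∎

*Corollary 2.* In the stated range, $R_n(\varphi_u)=u$. If $\|g\|_{[\varphi]}\le u'$, then $|\{|g|>u'\}|\le\varphi$. So the first claim follows from Theorem 1(1). The second follows from Proposition 1. ∎

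### S.5 Proof of Theorem 2

By (14), we may assume $Q_\infty>Q_O$. Use the prior in the proof of Proposition 1 with $u=n^{-2/Q_\infty}$, but make every window active and its own group. All these laws still belong to $\mathcal P$.

Fix a window $I$ and a point $z$ in its core. Write $\tilde\tau(z)=\tilde\tau_{\rm in}+\tilde\tau_{\rm out}$, according to whether $Z_i\in I$ or not. By (12), the joint law of the signs and the data is unchanged if we reverse all signs $\omega$ and all outcomes outside $I$. This operation fixes the weights, $\tilde\tau_{\rm in}$ and $\tau(z)$, and it reverses $\tilde\tau_{\rm out}$. By convexity,
$$E|\tilde\tau(z)-\tau(z)|\ge E|\tilde\tau_{\rm in}-\tau(z)|.$$

The statistic $\tilde\tau_{\rm in}$ uses the pairs $(X_j,D_j)$ and the outcomes in $I$ only. Their joint law with the sign of $I$ is the same as under the prior in which $I$ is the only active window. For that prior $S^\circ\setminus F$ is empty, so (13) holds without its last term:
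$$d_H^2\lesssim n^2\delta^rh^l\kappa^2\varepsilon^2\lesssim c_0^4 .$$
The testing argument gives $E|\tilde\tau_{\rm in}-\tau(z)|\ge\kappa\varepsilon/4$. Integrating over all cores yields $\sup_{\mathcal P}E\|\tilde\tau-\tau\|_1\gtrsim n^{-2/Q_\infty}=R_n(0)$. ∎
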